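\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kl}{\operatorname{\mathbf{kl}}}
\newcommand{\er}{\mathcal{R}}
\newcommand{\her}{\widehat{\mathcal{R}}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}

\title{From Markov's Inequality to Compression Bounds\\
in Multi-Task Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that are trained together on several tasks generalize well if they
have a short joint description. Zakerinia, Ghobadi and Lampert made this
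precise in a square-root bound and a fast-rate bound. Their two proofs rest on
Hoeffding's inequality, a convex comparison with the binomial distribution,
and an estimate of a binomial sum by Stirling's formula.

In this work, we obtain both bounds from one elementary argument that invokes
none of these results. Markov's inequality holds \emph{simultaneously} for all
non-increasing, non-negative functions of the empirical risk, so the function
may be chosen after the data has been seen. No parameter has to be optimized
and no divergence inverted. The argument also removes the factor $\sqrt{mn}$
from the logarithm in the fast-rate bound.
\end{abstract}

\section{Introduction}
A trained neural network can often be described by far fewer bits than its
number of weights suggests, and short descriptions have long been known to
prevent overfitting~\citep{blumer1987}. When several related tasks are learned
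together the effect is stronger, because whatever the models share has to be
described only once.

\citet{zakerinia2025low} turned this observation into non-vacuous guarantees
for deep multi-task networks. Their main results, Theorems~2 and~3 of that
paper, have separate proofs, each of which delegates the concentration step to
the literature. For the fast-rate bound, the delegated work is substantial.
It is needed because the proof bounds the \emph{expectation} of a maximum of
likelihood ratios. The theorem, however, only requires the \emph{probability}
that this maximum is large, which is much easier to control.

Building on this distinction, we make two contributions:
\begin{itemize}
\item We give \textbf{a single self-contained proof of both bounds}. It uses
Markov's inequality, the inequality of arithmetic and geometric means (AM--GM),
a union bound and one elementary integral. Compared to the shortest earlier
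route that we know, it replaces the optimization of an exponent and the
inversion of a divergence by the remark that certain intervals are nested.
\item We obtain \textbf{the bounds at full strength, and the fast-rate bound in
a sharper form}: for $n$ tasks with $m$ examples each, its term
$\log\frac{2\sqrt{mn}}{\delta}$ becomes $\log\frac{2}{\delta}$.
\end{itemize}
The ingredients are individually known. In particular, the moment computation
is due to \citet{hoeffding1963}, and the simultaneous form of Markov's
inequality appears in \citet{blierwong2024}. Our contribution is to combine
them into a shorter proof.

\section{Background}
We consider $n$ tasks and a set of models $\F$. Task $i$ has a distribution
$D_i$ on a data space $\Z$, a measurable loss $\ell_i:\F\times\Z\to[0,1]$, and
training examples $z_{i,1},\dots,z_{i,m}\sim D_i$. All $N=mn$ examples are
independent, and the distributions may differ arbitrarily between tasks.
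The \emph{risk} and the \emph{empirical risk} of a tuple $F=(f_1,\dots,f_n)$
are
\begin{equation}
\er(F)=\frac1n\sum_{i=1}^n\E_{z\sim D_i}\ell_i(f_i,z),
\qquad
\her(F)=\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\ell_i(f_i,z_{i,j}).
\end{equation}
We compare them through
$\kl(q|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, where a term with
coefficient zero is read as zero. Logarithms are natural, and $0^0=1$.

\section{Compression-based guarantees from a single argument}
We first recall how \citet{zakerinia2025low} measure the complexity of a tuple
of models.

\begin{definition}
An \emph{encoder} assigns a binary codeword to each element of a set, such that
no element's codeword is a prefix of another's. A \emph{meta-encoder} does so
for a set $\mathcal{E}$ of global parameters, with codeword lengths $l(E)$.
For each $E\in\mathcal{E}$, a \emph{multi-task encoder} does so for tuples of
models, with lengths $l_E(F)$. The \emph{total length} of the pair $(E,F)$ is
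$L(E,F)=l(E)+l_E(F)$.
\end{definition}

All encoders are fixed before the data is drawn. Because codewords are finite
and distinct, there are only countably many pairs $(E,F)$.

\begin{theorem}[\citet{zakerinia2025low}, Theorem 2]\label{thm:slow}
For any encoders and any $\delta>0$, with probability at least $1-\delta$,
all $E\in\mathcal{E}$ and $F\in\F^n$ satisfy
\begin{equation}
\er(F)\le\her(F)+\sqrt{\frac{L(E,F)\log2+\log\frac1\delta}{2mn}}.
\label{eq:slow}
\end{equation}
\end{theorem}

\begin{theorem}[Sharpening of \citet{zakerinia2025low}, Theorem 3]
\label{thm:fast}
For any encoders and any $\delta>0$, with probability at least $1-\delta$,
all $E\in\mathcal{E}$ and $F\in\F^n$ satisfy
\begin{equation}
\kl\big(\her(F)\,\big|\,\er(F)\big)\le
\frac{L(E,F)\log2+\log\frac2\delta}{mn}.
\label{eq:fast}
\end{equation}
\end{theorem}

The original fast-rate bound follows, since $2\le2\sqrt{mn}$. The complete
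proof of both theorems is in Appendix~\ref{app:proofs}.

\paragraph{Discussion.}
For a fixed tuple with risk $p\in(0,1)$ and empirical risk $Y$, consider the
functions
\begin{equation}
W_a(x)=\Big(\frac ap\Big)^{Nx}\Big(\frac{1-a}{1-p}\Big)^{N(1-x)},
\qquad a,x\in[0,1].
\label{eq:W}
\end{equation}
For coin flips, $W_a(Y)$ is the likelihood ratio between the biases $a$ and
$p$. In general, its expectation is at most $1$. The quantity to be controlled
is $e^{N\kl(Y|p)}=W_Y(Y)=\max_aW_a(Y)$, so the only obstacle is that the
relevant value of $a$ depends on the data.

The original proof computes what this dependence costs in expectation, namely
a factor of up to $2\sqrt N$. In probability, it costs only a factor of $2$.
For every $a\le p$, the event that $W_a(Y)$ is large says that $Y$ is below some
threshold. Such events are nested, so a common bound on their probabilities
also holds for their union. The same is true for $a\ge p$.

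For a fixed tuple the factor $2$ cannot be lowered: for $N$ fair coin flips,
$W_Y(Y)=2^N$ with probability $2\cdot2^{-N}$. The numerical effect of the
sharpening is small. In the experiments of \citet{zakerinia2025low}, it lowers
the right-hand side of the fast-rate bound by less than $1.5\cdot10^{-4}$.

\section{Related work}
\emph{Fast-rate bounds for multi-task learning}
\citep{guan2022,zakerinia2025low,zakerinia2025fast} have followed the
PAC-Bayesian pattern. Specifically, \citet{zakerinia2025low} pass from the
losses to a binomial variable by a comparison theorem of \citet{berend2010}.
They then apply the estimate $\E e^{N\kl(Y|p)}\le2\sqrt N$, which
\citet{maurer2004} derived from Stirling's formula for $N\ge8$, and which is
checked numerically for smaller $N$~\citep[Lemma~19]{germain2015}. Our proof
needs neither step.

\emph{Occam bounds} provide the closest earlier route, and the shortest that we
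know. For a single task with binary loss, they are known to avoid the factor
$\sqrt N$ \citep[Corollary~4.6.2]{langford2002}; see also
\citet[Appendix~A]{foong2021}. Theorem~\ref{thm:fast} can be assembled along the
same lines. One first proves the tail bound of \citet[Theorem~1]{hoeffding1963},
which allows unequal means, by optimizing an exponential moment
\citep[Sections~3.1 and~5.1]{mulzer2018}. One then converts it into a confidence
statement, as \citet{foong2022} do for identically distributed losses. This
means solving $\kl(\cdot|p)=c$ on both sides of $p$, using monotonicity of
$\kl$, and setting aside the cases without a solution. Our proof keeps
Hoeffding's moment computation and omits the optimization and the conversion.
For Theorem~\ref{thm:fast} it takes no derivative and uses no property of $\kl$
other than its definition. Table~\ref{tab:steps} summarizes the differences.

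\begin{table}[t]
\centering
\caption{Steps needed for both theorems once all cited results are unfolded.
Every route also uses elementary convexity, the inequalities of Markov and Kraft,
a union bound, and one quadratic estimate (Hoeffding's lemma or Pinsker's
inequality).}
\label{tab:steps}
\smallskip
\begin{tabular}{lccc}
\toprule
Step & Original proofs & Occam route & This work\\
\midrule
Convex comparison with a binomial & yes & -- & --\\
Stirling estimate and small cases & yes & -- & --\\
Optimization of an exponent & yes & yes & --\\
Monotonicity and inversion of $\kl$ & -- & yes & --\\
Union of nested intervals & -- & -- & yes\\
\bottomrule
\end{tabular}
\end{table}

Both devices that we use have precedents. Likelihood ratios replace the
optimization in proofs of the binomial Chernoff bound by \citet{chen2013} and
\citet[Section~3.4]{mulzer2018}, who credits discussions with Devroye, Lugosi and
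Morin. Lemma~\ref{lem:markov} is an instance of the validity of suprema of
\emph{comonotonic e-values}~\citep[Section~4]{blierwong2024}, and its proof by
nested events can be found in \citet{ramdas2024}. In learning theory,
\citet{casado2024} use a related tail bound for the Cram\'er transform to tune
the parameter of a PAC-Bayesian bound on the data.

\section{Conclusion}
We proved the two multi-task compression bounds of \citet{zakerinia2025low} by
one argument that imports no concentration theorem, and we tightened the
fast-rate bound along the way.

The saving is largest for the fast-rate bound. Over the Occam route it is more
modest than over the original proof, and for Theorem~\ref{thm:slow}, whose usual
proof is already short, it consists in not needing a separate concentration
argument. A limitation of the method is that it controls probabilities rather
than expectations. It therefore covers encoded models, as the theorems require,
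but does not give PAC-Bayesian bounds for general posterior distributions.

\clearpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Comparison of the bounds}
The two bounds are linked by Pinsker's inequality, whose standard proof is one
integral. For $0\le q\le p\le1$, integrating the derivative of
$s\mapsto\kl(q|s)$ and using $s(1-s)\le\frac14$ gives
\begin{equation}
\kl(q|p)=\int_q^p\frac{s-q}{s(1-s)}\,ds\ \ge\ \int_q^p4(s-q)\,ds=2(p-q)^2.
\label{eq:pinsker}
\end{equation}

\subsection{Proof of Theorems~\ref{thm:slow} and~\ref{thm:fast}}
\begin{proof}
\emph{One tuple.}
Fix $F$ and $\varepsilon\in(0,1)$. Let $X_1,\dots,X_N$ be the training losses of
$F$ and $p_1,\dots,p_N$ their means, with averages $Y=\her(F)$ and $p=\er(F)$,
respectively. We claim that each of the two events
\begin{equation}
\big\{Y\le p,\ N\kl(Y|p)>\log\tfrac1\varepsilon\big\},
\qquad
\big\{Y\ge p,\ N\kl(Y|p)>\log\tfrac1\varepsilon\big\}
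\label{eq:events}
\end{equation}
has probability at most $\varepsilon$. If $p\in\{0,1\}$, then $Y=p$ almost
surely and the claim is trivial. Otherwise, for $a\in[0,1]$, put $u=\frac ap$
and $v=\frac{1-a}{1-p}$, so that $W_a(x)=(u^xv^{1-x})^N$ as in~\eqref{eq:W}.
By independence, the weighted AM--GM inequality $u^xv^{1-x}\le xu+(1-x)v$, and
AM--GM over the $N$ factors,
\begin{equation}
\E W_a(Y)=\prod_{k=1}^N\E\big[u^{X_k}v^{1-X_k}\big]
\le\prod_{k=1}^N\big(p_ku+(1-p_k)v\big)
\le\big(pu+(1-p)v\big)^N=1.
\end{equation}
For $a\le p$ we have $u\le1\le v$, so $W_a$ is non-increasing. By
Lemma~\ref{lem:markov} below, the probability that $W_a(Y)>1/\varepsilon$ for
\emph{some} $a\le p$ is at most $\varepsilon$. On the first event
in~\eqref{eq:events} this happens for $a=Y$, because $W_Y(Y)=e^{N\kl(Y|p)}$.
The non-decreasing functions $W_a$ with $a\ge p$ cover the second event in the
same way.

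\smallskip\noindent\emph{All tuples.}
We may assume $\delta<1$. An infinite sequence of fair bits starts with the
codeword of $E$, followed by that of $F$ given $E$, with probability
$2^{-L(E,F)}$. By prefix-freeness these events are disjoint, which gives Kraft's
inequality $\sum_{E,F}2^{-L(E,F)}\le1$.

For Theorem~\ref{thm:slow}, exclude the first event in~\eqref{eq:events} for
every pair $(E,F)$, with $\varepsilon=\delta\,2^{-L(E,F)}$. The excluded events
have total probability at most $\delta$. Outside of them, every pair has either
$Y>p$ or, by~\eqref{eq:pinsker}, $2N(p-Y)^2\le\log\frac1\varepsilon$. In both
cases \eqref{eq:slow} holds.

For Theorem~\ref{thm:fast}, exclude both events for every pair, with
$\varepsilon=\frac\delta2\,2^{-L(E,F)}$. The total probability is again at most
$\delta$. Outside of these events, every pair has
$N\kl(Y|p)\le\log\frac1\varepsilon$, which is~\eqref{eq:fast}.
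\end{proof}

\subsection{Auxiliary lemma}
\begin{lemma}[Simultaneous Markov inequality; cf.~\citealp{blierwong2024}]
\label{lem:markov}
Let $Y$ be a random variable in $[0,1]$. Let $\mathcal W$ be a family of
functions $W:[0,1]\to[0,\infty)$ with $\E W(Y)\le1$, which are either all
non-increasing or all non-decreasing. Then, for every $\varepsilon>0$,
\begin{equation}
\Prob\big\{W(Y)>1/\varepsilon\text{ for some }W\in\mathcal W\big\}
\le\varepsilon.
\end{equation}
\end{lemma}
\begin{proof}
In the non-increasing case, let $U$ be the set of $x\in[0,1]$ at which some
$W\in\mathcal W$ exceeds $1/\varepsilon$. If $x\in U$, the same $W$ exceeds
$1/\varepsilon$ on all of $[0,x]$. Hence $[0,x]\subseteq U$, and
$\Prob\{Y\in[0,x]\}\le\varepsilon$ by Markov's inequality. Thus $U$ is empty or
the union of a non-decreasing sequence of such intervals, so
$\Prob\{Y\in U\}\le\varepsilon$. For non-decreasing functions, use the intervals
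$[x,1]$.
\end{proof}

\end{document}
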